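# A Short Proof of Global Sharpness for Rotation Synchronization on Random Graphs with a Majority of Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust synchronization asks for $n$ rotation matrices given an incomplete and partly corrupted set of their relative rotations. Suppose that, independently, each pair is observed with probability $q$ and each observation is correct with probability $p$. A theorem of Liu, Deng, Li, Chen, and So states that, for uniformly distributed outliers, $p>2/(2+\sqrt2)$, and $q$ at least a $p$-dependent multiple of $\sqrt{\log n/n}$, the least absolute deviation formulation has the *global identifiability* and *sharpness* properties with high probability. We give a short, self-contained proof of this theorem, including its constants, by reducing it to a count of edges across cuts. The proof needs only $p>1/2$ and $(2p-1)^2q\ge 64\log n/n$, and it allows the outliers to take arbitrary values.

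## 1. Introduction

Orientations must be inferred from pairwise comparisons in tasks such as sensor network localization [3] and structure from motion [5]. Write $\mathrm{SO}(d)=\{\mathbf R\in\mathbb R^{d\times d}:\mathbf R^T\mathbf R=\mathbf I,\ \det\mathbf R=1\}$. The unknowns are $\mathbf X_1^*,\dots,\mathbf X_n^*\in \mathrm{SO}(d)$, where $n\ge2$. Each pair $i<j$ belongs to the edge set $\mathcal E$ independently with probability $q$. On each edge we observe, again independently,

$$
\mathbf Y_{ij}=\begin{cases}\mathbf X_i^{*T}\mathbf X_j^* & \text{with probability } p \quad(\text{an inlier}),\\ \mathbf O_{ij}\in \mathrm{SO}(d) & \text{with probability } 1-p\quad(\text{an outlier}).\end{cases}\tag{1}
$$

Wang and Singer [11] proved that a semidefinite relaxation of the least absolute deviation problem recovers the rotations when the outliers are uniformly distributed and $p$ exceeds a threshold. Liu, Deng, Li, Chen, and So [8] studied the nonconvex problem itself. Their main result [8, Theorem 1], which that paper states without proof, says that the objective grows at least linearly with the distance to the ground truth over the whole feasible set. The closest written proof that we know is due to Liu, Li, and So [9, Theorem 3]. It admits smaller $p$, but gives linear growth only near the ground truth. Methods for adversarial outliers based on cycle consistency and on Tukey depth appear in [6] and [10].

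**Our main results** We prove [8, Theorem 1] in full, as a special case of a theorem for $p>1/2$, $(2p-1)^2q\ge64\log n/n$, and arbitrary outlier values. The triangle inequality bounds the growth of the objective from below by a signed sum of Euclidean distances. Euclidean distances are nonnegative combinations of cuts, so it suffices to check that inliers outnumber outliers, with a margin, across every cut. A scalar Chernoff bound does this.

The ingredients are known. The decomposition of Euclidean distances into cuts is classical; see Deza and Laurent [4] and Linial, London, and Rabinovich [7]. A union bound over cuts is how Abbe, Bandeira, Bracher, and Singer [1, Theorem 4.2] prove exact recovery for synchronization over $\{\pm1\}$, with the same scaling in $p$, $q$, and $n$. Our contribution is to combine them, reducing global sharpness on $\mathrm{SO}(d)^n$ to this binary calculation with no loss in $d$.

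## 2. Problem Formulation and Notation

We collect the variables as $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)\in\mathbb R^{d\times nd}$, and likewise for $\mathbf X^*$. The formulation studied in [8] is

$$
\underset{\mathbf X\in \mathrm{SO}(d)^n}{\text{minimize}}\quad f(\mathbf X):=\sum_{(i,j)\in\mathcal E}\|\mathbf X_i^T\mathbf X_j-\mathbf Y_{ij}\|_F.\tag{2}
$$

Each edge is counted once. Counting both orientations, with $\mathbf Y_{ji}=\mathbf Y_{ij}^T$, doubles $f$ and only improves the bounds below. Since $f(\mathbf R\mathbf X)=f(\mathbf X)$ for $\mathbf R\in\mathrm{SO}(d)$, errors are measured up to a global rotation, as in [9]:

$$
\operatorname{dist}(\mathbf X,\mathbf X^*):=\min_{\mathbf R\in \mathrm{SO}(d)}\|\mathbf X-\mathbf R\mathbf X^*\|_F .
$$

For $i<j$, let $w_{ij}$ equal $1$, $-1$, or $0$ according to whether the pair is an inlier, an outlier, or unobserved. These variables are independent. With $\beta:=2p-1$, they satisfy

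$$
\mathbb E\,w_{ij}=\beta q,\qquad \mathbb E\,w_{ij}^2=q.\tag{3}
$$

The *cut* $\partial S$ of a set $S\subseteq\{1,\dots,n\}$ consists of all pairs $i<j$, observed or not, with exactly one index in $S$.

## 3. Main Results

We first state the theorem that we prove, and then derive the theorem of [8] by comparing constants.

**Theorem 1 (global sharpness with arbitrary outlier values)** *In model (1), assume that*

$$
p>\frac12\qquad\text{and}\qquad(2p-1)^2q\ge\frac{64\log n}{n}.
$$

*With probability at least $1-2/n$, the following holds simultaneously for all values of the outliers $\mathbf O_{ij}$:*

$$
f(\mathbf X)-f(\mathbf X^*)\ \ge\ \frac{(2p-1)nq}{4}\,\operatorname{dist}(\mathbf X,\mathbf X^*),\qquad\forall\,\mathbf X\in \mathrm{SO}(d)^n.\tag{4}
$$

*On this event, the global minimizers of (2) are exactly the points $\mathbf R\mathbf X^*$ with $\mathbf R\in \mathrm{SO}(d)$.*

**Corollary 1 (Theorem 1 of [8])** *In model (1), let the outliers be uniformly distributed on $\mathrm{SO}(d)$, and assume that*

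$$
p>\frac{2}{2+\sqrt2}\qquad\text{and}\qquad q\ge\frac{24}{(2+\sqrt2)p-2}\sqrt{\frac{\log n}{n}}.
$$

*With probability at least $1-(4d+3)/n$, every $\mathbf X\in\mathrm{SO}(d)^n$ satisfies*

$$
f(\mathbf X)-f(\mathbf X^*)\ge\alpha\operatorname{dist}(\mathbf X,\mathbf X^*),\qquad \alpha=\frac{((2+\sqrt2)p-2)\,nq}{96},
$$

*and $\mathbf X^*$ is the only global minimizer of (2) up to a global rotation.*

*Proof.* We have $0<(2+\sqrt2)p-2\le4p-2=2\beta$. Hence $p>1/2$ and $\beta^2q\ge(\beta q)^2\ge144\log n/n$, so Theorem 1 applies. Moreover, $\beta nq/4\ge12\alpha$ and $2/n\le(4d+3)/n$. ∎

**Remark 1** Earlier arguments estimate the inlier and outlier terms separately. In [9], the inlier terms are handled by counting common neighbors and routing along two-edge paths, while the outlier terms are linearized and controlled by concentration of random matrices. In [11], a perturbation of the Gram matrix is split among three subspaces and estimated using random matrix theory. The proof below treats all terms in one signed sum and needs none of these tools.

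**Remark 2** By exploiting the uniform distribution of the outliers, [9] and [11] also cover some values $p\le1/2$, which Theorem 1 does not. The separate results of [8] on the subgradient method and its initialization are not treated here.

## 4. Proof of Theorem 1

Set $a_{ij}:=w_{ij}-\beta q/2$ and $a(S):=\sum_{(i,j)\in\partial S}a_{ij}$.

**Step 1: All cuts are nonnegative.** Take $t=\beta/4$. By (3) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E\,e^{-ta_{ij}}\le e^{t\beta q/2}\,(1-t\beta q+t^2q)\le e^{-t\beta q/2+t^2q}=e^{-\beta^2q/16}\le n^{-4/n}.
$$

If $|S|=k$ with $1\le k\le n/2$, then $a(S)$ is a sum of $k(n-k)\ge kn/2$ independent terms. Hence

$$
\mathbb P\big(a(S)<0\big)\le\mathbb E\,e^{-ta(S)}\le n^{-2k}.
$$

There are at most $n^k$ sets of size $k$, and $\sum_{k\ge1}n^{-k}\le2/n$. Complementary sets have the same cut, and $a(\emptyset)=0$. Thus, with probability at least $1-2/n$, we have $a(S)\ge0$ for every $S$. Fix any $(w_{ij})$ with this property.

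**Step 2: From cuts to distances.** For real numbers $z_1,\dots,z_n$, a pair $(i,j)$ lies in the cut of $\{\ell:z_\ell>s\}$ exactly when $s$ lies in an interval of length $|z_i-z_j|$. Therefore

$$
\sum_{i<j}a_{ij}|z_i-z_j|=\int_{\mathbb R}a\big(\{\ell:z_\ell>s\}\big)\,ds\ \ge\ 0.
$$

Given any matrices $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^{d\times d}$, apply this to $z_i=\operatorname{trace}(\mathbf G^T\mathbf Z_i)$, where $\mathbf G$ has independent standard Gaussian entries. Since $\mathbb E_{\mathbf G}|z_i-z_j|=\sqrt{2/\pi}\,\|\mathbf Z_i-\mathbf Z_j\|_F$, averaging over $\mathbf G$ gives

$$
\sum_{i<j}w_{ij}\|\mathbf Z_i-\mathbf Z_j\|_F\ \ge\ \frac{\beta q}{2}\sum_{i<j}\|\mathbf Z_i-\mathbf Z_j\|_F.\tag{5}
$$

**Step 3: From distances to the objective.** Let $\mathbf X\in\mathrm{SO}(d)^n$ and put $\mathbf Z_i:=\mathbf X_i\mathbf X_i^{*T}\in\mathrm{SO}(d)$. Orthogonal invariance of the Frobenius norm gives

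$$
\|\mathbf X_i^T\mathbf X_j-\mathbf X_i^{*T}\mathbf X_j^*\|_F=\|\mathbf Z_i-\mathbf Z_j\|_F=\|\mathbf X_i-\mathbf Z_j\mathbf X_i^*\|_F.
$$

An inlier therefore contributes exactly $\|\mathbf Z_i-\mathbf Z_j\|_F$ to $f(\mathbf X)-f(\mathbf X^*)$. By the triangle inequality, an outlier contributes at least $-\|\mathbf Z_i-\mathbf Z_j\|_F$, whatever its value. Using (5),

$$
f(\mathbf X)-f(\mathbf X^*)\ \ge\ \sum_{i<j}w_{ij}\|\mathbf Z_i-\mathbf Z_j\|_F\ \ge\ \frac{\beta q}{4}\sum_{j=1}^n\sum_{i=1}^n\|\mathbf X_i-\mathbf Z_j\mathbf X_i^*\|_F.
$$

For each $j$, the inner sum is at least $\|\mathbf X-\mathbf Z_j\mathbf X^*\|_F\ge\operatorname{dist}(\mathbf X,\mathbf X^*)$. This proves (4). The description of the minimizers follows from (4) and the identity $f(\mathbf R\mathbf X^*)=f(\mathbf X^*)$. ∎

**Remark 3** For $d\ge2$ and arbitrary outlier values, an inlier majority across every cut is also necessary. Take a nonempty proper subset $S$ and a rotation $\mathbf R\ne\mathbf I$. Let $\mathbf X_i=\mathbf R\mathbf X_i^*$ for $i\in S$ and $\mathbf X_i=\mathbf X_i^*$ otherwise, and choose the outliers $\mathbf O_{ij}=\mathbf X_i^T\mathbf X_j$. Then $\operatorname{dist}(\mathbf X,\mathbf X^*)>0$ and

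$$
f(\mathbf X)-f(\mathbf X^*)=\|\mathbf R-\mathbf I\|_F\sum_{(i,j)\in\partial S}w_{ij}.
$$

If $p\le1/2$, this is nonpositive with probability at least $1/2$, so the threshold $1/2$ in Theorem 1 cannot be lowered. The barrier at $1/2$ created by planting a second signal is noted in [10, Section 3.2]. A related observation for translations, that the success of $\ell_1$ minimization depends on the positions and signs of the outliers but not on their sizes, appears in [2].
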